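# A short proof of identifiability and consistency for the mixture Poisson log-normal model

Claude

*Autonomous unpublished manuscript*

## Abstract

The mixture Poisson log-normal (MPLN) model describes counts from several populations, each with its own latent Gaussian network. Tang, Wang, Xiao and Xi showed that the model is identifiable, that its Fisher information is positive definite, and that its lasso-penalized likelihood estimator is consistent and recovers the networks. Their proof uses eighteen lemmas, including moment calculations and estimates of Poisson log-normal integrals. We prove all of these results, with the same constants, from four short lemmas. The Poisson distribution is used only once, to show that the counts determine any signed measure on the latent space. Calculus with normal densities and Jensen's inequality then replace the moment calculations and the integral estimates.

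*Keywords:* Graphical model; Identifiability; Fisher information; Poisson mixture; Lasso.

## 1 Introduction

The Poisson log-normal (PLN) distribution models a count vector whose coordinates are conditionally Poisson with jointly normal log-intensities (Aitchison and Ho, 1989). The latent precision matrix is read as a network (Chiquet et al., 2019). Single-cell RNA sequencing data contain cells of several unknown types. Tang et al. (2022a) therefore estimate one network per type by maximizing the lasso-penalized likelihood of a mixture of PLN distributions.

Their theory consists of three theorems. The first gives identifiability and positive definiteness of the Fisher information. The other two build on it to give an error bound and support recovery. For the first, they compute factorial moments, construct integer directions avoiding certain hyperplanes and a quadric, and compare growth rates along these directions. For the other two, they bound ratios of PLN integrals by polynomials in the counts and construct a primal-dual witness. The later version (Tang et al., 2022b) keeps the moment method and the integral estimates. We know of no other proof of the three theorems.

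Here we work with the latent density. The likelihood is its image under a linear operator $K$, and two properties of $K$ suffice. First, $K$ is injective on signed densities. Applied to a difference of normal mixtures, this gives identifiability. Applied to a derivative of a normal mixture, it gives positive definiteness. Second, after division by the true likelihood, $K$ is a conditional expectation. Jensen's inequality therefore transfers elementary bounds on normal densities to the likelihood.

Several ingredients are classical. Injectivity of Poisson mixing goes back to Feller (1943) and Teicher (1961), and Chaussard et al. (2024, Lemma 1) use it for PLN models. Together with the identifiability of normal mixtures (Yakowitz and Spragins, 1968), it already implies the identifiability half of the first theorem. The independence of normal densities and their first derivatives appears in Ho and Nguyen (2016). We obtain both facts about normal densities from an elementary case of the theorem of Borel (1897) on exponential sums. Likelihood derivatives are written as conditional expectations as in Louis (1982). The consistency argument is that of Wald (1949) in Hellinger form (cf. van de Geer, 1993), and the last step of support recovery is adapted from van de Geer and Bühlmann (2009, Lemmas 6.1 and 6.2). Our contribution is the reduction of the whole theory to these facts and to the domination argument in Lemma S3. We prove each of them in the form needed. The only statistical theorem we quote is the uniform law of large numbers.

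Section 2 states the model and the theorems, and Section 3 compares the two proofs. The complete proof is in Section S1 of the supplementary material. Section S2, which the proof does not use, examines two conventions in the original statements.

## 2 Model and Theoretical properties

### 2.1 The mixture Poisson log-normal model

We observe $n$ independent copies of $(Y,l)$, where $Y\in\mathbb N^p$ is a count vector, $\mathbb N=\{0,1,\dots\}$, and $l>0$ is a library size. Let $\varphi(\cdot\,;\mu,\Theta)$ be the normal density with mean $\mu$ and precision matrix $\Theta\succ0$. A latent vector $X$, independent of $l$, has density
$$
f_\nu(x)=\sum_{g=1}^G\pi_g\,\varphi(x;\mu_g,\Theta_g),\qquad \pi_g>0,\quad \sum_g\pi_g=1 .
$$
The vector $\nu\in\mathbb R^d$, with $d=Gp(p+1)/2$, lists the entries of $\Theta_1,\dots,\Theta_G$ on and above the diagonal. Given $(X,l)$, the $Y_j$ are independent Poisson variables with means $le^{X_j}$. For an integrable function $f$, define
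$$
Kf(y,l)=\int \prod_{j=1}^p\frac{(le^{x_j})^{y_j}\exp(-le^{x_j})}{y_j!}\;f(x)\,dx .
$$
Then $q_\nu=Kf_\nu>0$ is the probability mass function of $Y$ given $l$.

Let $\ell(\nu)=\log q_\nu(Y,l)$, and let $\ell_n(\nu)$ be its sum over the sample. The networks are estimated by minimizing
$$
\mathcal L_n(\nu)+\lambda_n\mathcal R(\nu),\qquad \mathcal L_n=-n^{-1}\ell_n,\qquad \mathcal R(\nu)=\sum_g\sum_{j\ne k}|\Theta_{g,jk}|, \tag{1}
$$
where $\lambda_n>0$.

### 2.2 Theoretical properties

As in Tang et al. (2022a), $p$ and $G$ are fixed, and the means and proportions are treated as known in estimation. Let $\nu^*$ be the true parameter, $S(\nu)=\{i:\nu_i\neq0\}$ and $S=S(\nu^*)$. The Fisher information is $\Gamma^*=-\mathrm E\,\nabla^2\ell(\nu^*)$, and $\kappa$ is its smallest eigenvalue. The conditions are the following.

- **(C1)** For some $0<m<M$, the parameter space is $\mathcal D=\{\nu: mI\preceq\Theta_g\preceq MI\text{ for all }g\}$, and $\nu^*$ is an interior point of $\mathcal D$.
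- **(C2)** The distribution of $l$ has bounded support.
- **(C3)** The means $\mu_1,\dots,\mu_G$ are distinct.
- **(C4)** $\|\Gamma^*_{S^cS}(\Gamma^*_{SS})^{-1}\|_\infty<1$, where the norm is the maximum absolute row sum.

Let $\hat\nu_n$ be any minimizer of (1) over $\mathcal D$. Both the restriction to $\mathcal D$ and the interior point assumption come from the supplement of Tang et al. (2022a). Their main text describes the minimization as being over all positive definite matrices, and Proposition S1 covers that reading too.

**Theorem 1.** *Suppose that the pairs $(\mu_g,\Theta_g^*)$ are distinct, as they are under (C3).*

*(I) Among MPLN models with distinct components, the law of $(Y,l)$ determines $G$ and the triples $(\pi_g,\mu_g,\Theta_g^*)$ up to order. In particular, under (C3) it determines $\nu^*$.*

*(II) The matrix $\Gamma^*$ is finite and positive definite.*

Part I places the estimator near $\nu^*$, and part II controls it there.

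**Theorem 2.** *Under (C1)–(C3), there is $\lambda_0>0$ such that, whenever $\lambda_n\le\lambda_0$ for all large $n$,*
$$
\mathbb P\left[\|\hat\nu_n-\nu^*\|_2\le\frac3\kappa\sqrt{\frac{Gp(p+1)}2}\,\Big(n^{-1}\|\nabla\ell_n(\nu^*)\|_\infty+2\lambda_n\Big)\right]\to1 . \tag{2}
$$

Tang et al. (2022a) print no upper bound on $\lambda_n$ in this theorem, but their proof assumes $\lambda_n\to0$ through their Lemma S11. Theorem 2 contains that case. Proposition S2 shows that (2) is false for unrestricted $\lambda_n$.

**Theorem 3.** *Under (C1)–(C4), if $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, then $\mathbb P[\operatorname{sign}\hat\nu_n=\operatorname{sign}\nu^*]\to1$. In particular, $\mathbb P[S(\hat\nu_n)=S]\to1$.*

## 3 Discussion

The table shows what replaces each part of the original proof.

| Step | Tang et al. (2022a) | This paper |
|---|---|---|
| Theorem 1 | Two moment formulas, two constructions of integer directions and a growth comparison (their Lemmas S1, S4, S5, S8, S9) | Lemmas S1 and S2, used in the same way for both parts |
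| Domination of the Hessian | Lower bounds for PLN integrals, a tail estimate and entrywise Hessian formulas (S2, S3, S6, S7) | Jensen's inequality (Lemma S3) |
| Theorem 2 | Wald's theorem, the uniform law and a curvature bound (S10–S13) | The uniform law, Lemma S4 and the first-order condition |
| Theorem 3 | A restricted estimator and a primal-dual witness (S14–S18) | The same first-order condition |

The shorter argument also gives slightly more. It treats random library sizes directly, whereas the original proof is written for $l=1$. Section S1 never uses (C2), and Theorem 1 allows components with equal means. Like the original, the argument gives no explicit lower bound on $\kappa$, so it does not address growing dimension.

---

# SUPPLEMENTARY MATERIAL

## S1 Technical proofs

### S1.1 Notation

Expectations are taken under $\nu^*$. We write $f_*=f_{\nu^*}$ and $q_*=q_{\nu^*}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\nabla$ and $\partial^a$ denote derivatives in $\nu$. For integrable $f$, Bayes' formula gives
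$$
\frac{Kf}{q_*}(Y,l)=\mathrm E\left[\frac{f}{f_*}(X)\,\Big|\,Y,l\right],\qquad\text{and hence}\qquad \mathrm E\,\frac{Kf}{q_*}=\int f . \tag{S1}
$$

We use the uniform law of large numbers in the following form (van der Vaart, 1998, Theorem 19.4 and Example 19.8). Let $\psi_\tau(y,l)$ be measurable in $(y,l)$ and continuous in $\tau$, where $\tau$ ranges over a compact metric space. If $\mathrm E\sup_\tau|\psi_\tau|<\infty$, then almost surely the sample mean of $\psi_\tau$ converges to $\mathrm E\psi_\tau$ uniformly in $\tau$. The limit is continuous by dominated convergence.

### S1.2 Some Lemmas

**Lemma S1 (Injectivity).** *Fix $l>0$. If a finite signed measure $\rho$ on $[0,\infty)^p$ satisfies $\int\prod_ju_j^{y_j}e^{-lu_j}\,d\rho(u)=0$ for all $y\in\mathbb N^p$, then $\rho=0$. In particular, if $f$ is integrable and $Kf(\cdot,l)=0$, then $f=0$ almost everywhere.*

**Lemma S2 (Independence).** *Let $\varphi_1,\dots,\varphi_N$ be distinct normal densities and let $P_1,\dots,P_N$ be polynomials on $\mathbb R^p$. If $\sum_gP_g\varphi_g\equiv0$, then every $P_g$ is zero.*

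**Lemma S3 (Domination).** *On some closed ball $B$ centered at $\nu^*$, the function $\ell$ is twice continuously differentiable, $\nabla q_\nu=K\nabla f_\nu$, and*
$$
\mathrm E\sup_{B}\big(\|\nabla\ell\|^2+\|\nabla^2\ell\|\big)<\infty .
$$
*The score $\nabla\ell(\nu^*)$ has mean zero and covariance $\Gamma^*$.*

**Proof of Lemma S1.** The Laplace transform $\Lambda(s)=\int e^{-s^{\mathrm T}u}\,d\rho(u)$ is holomorphic on $\{s\in\mathbb C^p:\operatorname{Re}s_j>0\text{ for all }j\}$ and continuous on its closure. The hypothesis says that all its Taylor coefficients at $(l,\dots,l)$ vanish, so $\Lambda\equiv0$. Its restriction to $i\mathbb R^p$ is the Fourier transform of $\rho$, so $\rho=0$. For the last claim, let $\rho$ be the image of $f(x)\,dx$ under the injective map $x\mapsto(e^{x_1},\dots,e^{x_p})$. ∎

**Proof of Lemma S2.** Suppose otherwise, and take a shortest relation in which all $P_g\neq0$. It has at least two terms. Division by $\varphi_1$ gives
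$$
P_1+\sum_{g\ge2}P_ge^{Q_g}\equiv0,
$$
where $Q_g=\log(\varphi_g/\varphi_1)$ is a polynomial. Distinct probability densities are not proportional, so $DQ_2\ne0$ for some $D=\partial/\partial x_j$. For every polynomial $P\neq0$,
$$
D(Pe^{Q_2})=(DP+P\,DQ_2)\,e^{Q_2}\not\equiv0,
$$
because $\deg(P\,DQ_2)\ge\deg P>\deg DP$. Thus applying $D$ to the relation $1+\deg P_1$ times removes the first term and keeps the second. Multiplying by $\varphi_1$ gives a shorter nontrivial relation, a contradiction. ∎

**Proof of Lemma S3.** Choose $\delta>0$ with $\mathrm E\exp(4\delta\|X\|^2)<\infty$. Up to a constant,
$$
\log\varphi(x;\mu_g,\Theta_g)=\tfrac12\log\det\Theta_g-\tfrac12(x-\mu_g)^{\mathrm T}\Theta_g(x-\mu_g).
$$
On a small enough ball $B$, this differs from its value at $\nu^*$ by at most $\frac\delta2(1+\|x\|^2)$, and its first two derivatives in $\nu$ are uniformly $O(1+\|x\|^2)$. Hence, for $w(x)=C\exp(\delta\|x\|^2)$ with $C$ large,
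$$
f_\nu\ge f_*/w,\qquad|\partial^af_\nu|\le wf_*\qquad(\nu\in B,\ |a|\le2).
$$
The function $wf_*$ is integrable and the kernel of $K$ is at most one. So both $Kf_\nu$ and $\int f_\nu=1$ may be differentiated twice under the integral sign, with continuous derivatives.

Put $V=\mathrm E[w(X)\mid Y,l]$. By (S1) and Jensen's inequality,
$$
\frac{q_\nu}{q_*}\ge\mathrm E\Big[\frac1{w(X)}\,\Big|\,Y,l\Big]\ge\frac1V,\qquad\frac{|\partial^aq_\nu|}{q_*}\le V,\qquad\mathrm EV^4\le\mathrm E\,w(X)^4<\infty .
$$
Therefore $|\partial^aq_\nu|/q_\nu\le V^2$ on $B$. The domination claim follows from
$$
\nabla\ell=\nabla q_\nu/q_\nu,\qquad\nabla^2\ell=\nabla^2q_\nu/q_\nu-\nabla\ell\,\nabla\ell^{\mathrm T}.
$$
At $\nu^*$, (S1) gives $\mathrm E[\partial^aq_\nu/q_*]=\int\partial^af_\nu=0$ for $|a|=1,2$. Taking expectations in the last display gives the mean and covariance of the score. ∎

### S1.3 Proof of Theorem 1, part I

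Suppose that two models give the same law of $(Y,l)$, and let $f$ be the difference of their latent densities. Since $\mathbb N^p$ is countable, $Kf(\cdot,l)=0$ for almost every $l$. By Lemma S1 and continuity, $f\equiv0$. Collect the terms of $f$ having the same normal density. Lemma S2, with constant polynomials, shows that each normal density has the same weight in both models. Under (C3), the known means fix the order of the components. ∎

### S1.4 Proof of Theorem 1, part II

Let $t\in\mathbb R^d$ correspond to symmetric matrices $T_1,\dots,T_G$. The derivative of $f_\nu$ at $\nu^*$ in the direction $t$ is
$$
f(x)=\sum_{g=1}^G\frac{\pi_g}2\Big\{\operatorname{tr}\big[(\Theta_g^{*})^{-1}T_g\big]-(x-\mu_g)^{\mathrm T}T_g(x-\mu_g)\Big\}\,\varphi(x;\mu_g,\Theta_g^*).
$$
By Lemma S3, $\Gamma^*$ is finite and
$$
t^{\mathrm T}\Gamma^*t=\mathrm E\sum_{y\in\mathbb N^p}\frac{\{Kf(y,l)\}^2}{q_*(y,l)}\ge0 . \tag{S2}
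$$
If this is zero, then $Kf(\cdot,l)=0$ for some $l>0$, so $f\equiv0$ by Lemma S1. By Lemma S2, each polynomial in braces in the formula for $f$ vanishes. Its quadratic part gives $T_g=0$, and so $t=0$. ∎

### S1.5 Proof of Theorem 2

We need one more lemma, which localizes the estimator.

**Lemma S4 (Consistency).** *Assume (C1) and (C3). For every $\varepsilon>0$ there is $\lambda(\varepsilon)>0$ such that, almost surely, $\|\hat\nu_n-\nu^*\|<\varepsilon$ for all large $n$ with $\lambda_n\le\lambda(\varepsilon)$.*

**Proof of Theorem 2.** By Lemma S3 and the uniform law, $\nabla^2\mathcal L_n$ converges almost surely, uniformly on $B$, to a continuous function $J$ with $J(\nu^*)=\Gamma^*$. Theorem 1 gives $\kappa>0$. Choose $\varepsilon$ so that the $\varepsilon$-ball about $\nu^*$ lies in $B\cap\mathcal D$ and $\|J-\Gamma^*\|\le\kappa/3$ on it. Set $\lambda_0=\lambda(\varepsilon)$.

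Almost surely, for all large $n$, the estimator lies inside this ball. Define
$$
\Delta_n=\hat\nu_n-\nu^*,\qquad W_n=\nabla\mathcal L_n(\nu^*),\qquad H_n=\int_0^1\nabla^2\mathcal L_n(\nu^*+s\Delta_n)\,ds .
$$
Since $\nabla\mathcal L_n(\hat\nu_n)=W_n+H_n\Delta_n$, the first-order condition for (1) is
$$
H_n\Delta_n+W_n+\lambda_nz=0, \tag{S3}
$$
where $z$ is a subgradient of $\mathcal R$ at $\hat\nu_n$. Each off-diagonal coordinate occurs twice in $\mathcal R$. Thus $\|z\|_\infty\le2$, and $z_i\hat\nu_{n,i}=2|\hat\nu_{n,i}|$ for every off-diagonal coordinate $i$.

For large $n$ we have $\|H_n-\Gamma^*\|\le2\kappa/3$, so $H_n\succeq(\kappa/3)I$. Now (S3) gives
$$
\|\Delta_n\|\le\frac3\kappa\|W_n+\lambda_nz\|\le\frac3\kappa\sqrt d\,\big(\|W_n\|_\infty+2\lambda_n\big),
$$
which proves (2). ∎

**Proof of Lemma S4.** Put $r_\nu=(q_\nu/q_*)^{1/2}$, so that $\mathrm Er_\nu^2=1$. On $\mathcal D$ we have $f_\nu\le(M/m)^{p/2}\sum_g\pi_g\varphi(\cdot\,;\mu_g,mI)$, and (S1) gives $\mathrm E\sup_{\mathcal D}r_\nu^2\le(M/m)^{p/2}$. The uniform law therefore applies to $r_\nu$. Since $-2\log r\ge2(1-r)$,
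$$
\mathcal L_n(\nu)-\mathcal L_n(\nu^*)\ge h(\nu)-\eta_n\quad\text{for all }\nu\in\mathcal D, \tag{S4}
$$
where $\eta_n\to0$ almost surely and $h(\nu)=2\mathrm E(1-r_\nu)=\mathrm E(1-r_\nu)^2$.

The function $h$ is continuous, and by Theorem 1 it vanishes only at $\nu^*$. Hence $h\ge c>0$ on the compact set $\{\nu\in\mathcal D:\|\nu-\nu^*\|\ge\varepsilon\}$. On this set, the objective (1) exceeds its value at $\nu^*$ by at least $c-\eta_n-\lambda_n\mathcal R(\nu^*)$. It suffices to choose $\lambda(\varepsilon)$ with $\lambda(\varepsilon)\mathcal R(\nu^*)\le c/2$. ∎

### S1.6 Proof of Theorem 3

Since $\lambda_n\to0$, Lemma S4 gives $\Delta_n\to0$ almost surely. Hence $H_n\to\Gamma^*$, and the signs on $S$ are eventually correct. It remains to show that $u=\Delta_n/\lambda_n$ vanishes on $S^c$ with probability tending to one.

By Lemma S3, $W_n$ has mean zero and covariance $\Gamma^*/n$, so $W_n/\lambda_n=o_p(1)$. Theorem 2 then gives $u=O_p(1)$, and (S3) becomes
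$$
\Gamma^*u+z=\xi,\qquad\xi=(\Gamma^*-H_n)u-W_n/\lambda_n=o_p(1).
$$
Let $A=\Gamma^*_{S^cS}(\Gamma^*_{SS})^{-1}$. Subtracting $A$ times the rows in $S$ from the rows in $S^c$ eliminates $u_S$:
$$
(\Gamma^*_{S^cS^c}-A\Gamma^*_{SS^c})\,u_{S^c}+z_{S^c}=Az_S+\xi_{S^c}-A\xi_S .
$$
The matrix on the left is a Schur complement of $\Gamma^*$, so it is positive definite. All coordinates in $S^c$ are off-diagonal and have true value zero, so $u_{S^c}^{\mathrm T}z_{S^c}=2\|u_{S^c}\|_1$. Taking the inner product with $u_{S^c}$ and using $\|A\|_\infty<1$, we obtain
$$
2\|u_{S^c}\|_1\le2\big(\|A\|_\infty+\|\xi\|_\infty\big)\|u_{S^c}\|_1 .
$$
By (C4), $\|A\|_\infty+\|\xi\|_\infty<1$ with probability tending to one. On that event, $u_{S^c}=0$. ∎

## S2 Two complements on the statements

The proofs of Theorems 1–3 are complete. This section treats the two places where the main text of Tang et al. (2022a) is worded more broadly than their proofs.

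**Proposition S1.** *Theorems 2 and 3 remain true, without (C1), if (1) is minimized over all $\Theta_g\succ0$. Under their hypotheses on $\lambda_n$, a minimizer exists almost surely for all large $n$.*

**Proposition S2.** *There are a model satisfying (C1)–(C3) and a constant sequence $\lambda_n>0$ for which the probability in (2) tends to zero.*

**Proof of Proposition S1.** It suffices to extend (S4) to all $\nu$, and to show that $h(\nu_k)\to0$ implies $\nu_k\to\nu^*$. The end of the proof of Lemma S4 then confines the minimization to a small closed ball, on which the minimum is attained, and the other proofs are unchanged.

We compactify as in Kiefer and Wolfowitz (1956). The positive measures $\rho$ on $[0,\infty)^p$ of mass at most one form a compact metrizable space in the weak-\* topology. Let $q_\rho(y,l)=\int\prod_j\{(lu_j)^{y_j}e^{-lu_j}/y_j!\}\,d\rho(u)$, which equals $q_\nu$ when $\rho$ is the law of $e^X$ under $\nu$. The function $r_\rho=(q_\rho/q_*)^{1/2}$ is continuous in $\rho$ and at most $q_*^{-1/2}$. By (C2), $Y$ has finite moments of all orders. The inequality $\sqrt q\le b^{-1}+bq$ for $b>0$ gives
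$$
\mathrm E\,q_*^{-1/2}=\mathrm E\sum_yq_*(y,l)^{1/2}\le\sum_y(1+\|y\|)^{-p-1}+\mathrm E(1+\|Y\|)^{p+1}<\infty .
$$
So the uniform law applies, and (S4) holds for all $\nu$. The function $h(\rho)=2\mathrm E(1-r_\rho)\ge\mathrm E(1-r_\rho)^2$ is continuous. By Lemma S1, it vanishes only at the true law of $e^X$.

If $h(\nu_k)\to0$, compactness now shows that the probability measures $f_{\nu_k}dx$ converge to $f_*dx$ vaguely, and hence weakly. By tightness, the component covariance matrices stay bounded. For any subsequential limits $\Sigma_g$, the mixture $\sum_g\pi_g\mathrm N(\mu_g,\Sigma_g)$ has density $f_*$, so no $\Sigma_g$ is singular. Lemma S2 and (C3) give $\Sigma_g=(\Theta_g^*)^{-1}$. Thus $\nu_k\to\nu^*$. ∎

**Proof of Proposition S2.** Take $p=2$, $l=1$, proportions $(\frac14,\frac14,\frac12)$ and means $(\varepsilon e_1,-\varepsilon e_1,0)$, where $e_1=(1,0)^{\mathrm T}$. Fix a non-diagonal $\Omega\succ0$, and choose $m,M$ so that $\nu^*=(\Omega,\Omega,I)$ and $\nu'=(I,I,\Omega)$ are interior to $\mathcal D$. Then $\mathcal R(\nu')=\mathcal R(\nu^*)/2>0$. We first make two estimates as $\varepsilon\to0$.

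*Step 1: $\mathrm E[\ell(\nu^*)-\ell(\nu')]=O(\varepsilon^4)$.* Let $\varphi_\Theta=\varphi(\cdot\,;0,\Theta)$, and let $\bar\varphi_\Theta$ be the average of its translates by $\pm\varepsilon e_1$. Then $f_*=(\bar\varphi_\Omega+\varphi_I)/2$ and $f_{\nu'}=(\varphi_\Omega+\bar\varphi_I)/2$. The function
$$
\log\frac{\bar\varphi_\Theta}{\varphi_\Theta}=\log\cosh(\varepsilon e_1^{\mathrm T}\Theta x)-\frac{\varepsilon^2}2\Theta_{11}=\frac{\varepsilon^2}2\big\{(e_1^{\mathrm T}\Theta x)^2-\Theta_{11}\big\}+O(\varepsilon^4\|x\|^4)
$$
has mean $O(\varepsilon^4)$ under both $\varphi_\Theta$ and $\bar\varphi_\Theta$. The claim follows because Kullback–Leibler divergence is jointly convex and does not increase under $K$.

*Step 2: $\kappa\ge c\varepsilon^2$ for some $c>0$.* Every direction is a multiple of some $t=(U_1+U_2/\varepsilon,\ U_1-U_2/\varepsilon,\ U_3)$ with $(U_1,U_2,U_3)$ on the unit sphere, and $\|t\|=O(1/\varepsilon)$. Let $\partial_U$ denote the derivative in $\Theta$ along $U$. The derivative of $f_\nu$ at $\nu^*$ along $t$ converges in $L^1$, uniformly over the sphere, to
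$$
\tfrac12\big(\partial_{U_1}\varphi_\Omega+\partial_{U_3}\varphi_I\big)-\tfrac12\,\frac{\partial}{\partial x_1}\partial_{U_2}\varphi_\Omega .
$$
The odd part of this function vanishes only if $U_2=0$. By Lemma S2, its even part vanishes only if $U_1=U_3=0$. So its image under $K$ is nonzero, by Lemma S1. Since $q_*\le1$, equation (S2) and compactness of the sphere bound $t^{\mathrm T}\Gamma^*t$ away from zero for small $\varepsilon$. The claim follows.

*Step 3.* Fix a small $\varepsilon$, set $\lambda_n=\varepsilon^3$, and let $n\to\infty$. Comparing (1) at $\hat\nu_n$ and $\nu'$, and using (S4) and Step 1, gives
$$
\mathcal R(\hat\nu_n)\le\mathcal R(\nu^*)/2+O(\varepsilon)+o_p(1).
$$
On the event in (2), Step 2 gives $\|\hat\nu_n-\nu^*\|\le O(\varepsilon)+o_p(1)$, and so $\mathcal R(\hat\nu_n)\ge\mathcal R(\nu^*)-O(\varepsilon)-o_p(1)$. For small $\varepsilon$, the two bounds are incompatible with probability tending to one. ∎
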